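\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcX}{\mathcal X}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{dist}_{\mathrm{TV}}}
\newcommand{\dA}{\mathrm{dist}_{\mcA}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Asub}{\mcA_{\mathrm{sub}}}
\newcommand{\OMax}{\textnormal{Oblivious-Max}}
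\newcommand{\AMax}{\textnormal{Adaptive-Max}}
\DeclareMathOperator*{\Ex}{\mathbb E}

\title{Short proofs on the power of adaptivity\\ in statistical adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Lange, Malik, and Tan proved that, in every reasonable noise model, a statistical query algorithm that tolerates corruptions of the data distribution also tolerates corruptions chosen after the sample is seen. Their proof combines a duality reduction with McDiarmid's inequality. We give a short proof that uses neither and obtains the same bound under the same hypotheses. It conditions on the adversary's success and averages the corruptions. The only concentration it needs is that of a binomial random variable.

We also prove their second result, on additive noise and arbitrary algorithms, by a hybrid argument that saves a factor of $n$ in the sample size for $n$-sample algorithms. Finally, our two lemmas together show that in every reasonable noise model, subsampling leaves an adaptive adversary with almost no advantage over an oblivious one.
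\end{abstract}

\section{Introduction}

An algorithm that expects independent draws from a distribution $\mcD$ can be attacked at two moments.
\begin{enumerate}
\item An {\sl oblivious} adversary acts before the draws, replacing $\mcD$ by a nearby distribution $\wh\mcD$. Huber's contamination model~\cite{Hub64} is an example.
\item An {\sl adaptive} adversary acts after the draws, replacing the sample $\bS$ by a nearby sample $\wh\bS$. Nasty noise~\cite{BEK02} is an example.
\end{enumerate}
The first attack preserves independence and is usually easier to analyze. This led Blanc, Lange, Malik, and Tan~\cite{BLMT22} to the following question.

\begin{question}\label{q}
Can a guarantee against the oblivious adversary always be converted into a guarantee against the adaptive adversary of the same noise model?
\end{question}

They answered it affirmatively for statistical query (SQ) algorithms~\cite{Kea98} in all reasonable noise models, and for all algorithms under additive noise. Blanc and Valiant~\cite{BV24} later gave an affirmative answer for all algorithms and a broad class of noise models. We show that each of the two theorems of~\cite{BLMT22} follows from one elementary lemma.

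\subsection{Our contributions}

\subsubsection{Question~\ref{q} for SQ algorithms, without duality}

Our main contribution is a new proof of the following theorem. A noise model is {\sl reasonable} if it satisfies the two hypotheses of~\cite{BLMT22}, closure under mixtures and locality, which we recall in Section~\ref{sec:models}.

\begin{theorem}[Theorem 1 of~\cite{BLMT22}]\label{thm:sq}
In every reasonable noise model, with high probability, the rounded answers that an SQ algorithm obtains from an adaptively corrupted sample are all accurate for a single obliviously corrupted distribution.\footnote{Theorem~\ref{thm:sq-formal} is the formal statement.}
\end{theorem}

Both the original proof and ours take a union bound over the sequences of answers that no oblivious corruption explains. The work lies in showing that the adaptive adversary can rarely force any one such sequence. The original proof does this in four steps:
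\begin{enumerate}
\item The separating hyperplane theorem and a margin calculation merge the queries into one.
\item The adversary's optimal value for that query is shown to have bounded differences.
\item The expectation of this optimal value is bounded by a mixture argument.
\item McDiarmid's inequality is applied to the optimal value.
\end{enumerate}

We replace these steps by one conditional average. Consider the samples on which the adversary can force the given answers. Let $\mcP$ be the average of their empirical distributions, and $\mcQ$ the average of their corruptions. Then $\mcQ$ is a legal corruption of $\mcP$, and it still fits the answers. No corruption of $\mcD$ comes close to fitting them, so $\mcP$ is far from $\mcD$. But conditioning can move the average empirical distribution far only if the event is exponentially rare.

In this argument the queries are never merged, and the adversary's optimal value never appears. It gives the same bound for each sequence of answers as the original, including the constant in the exponent.

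\subsubsection{Question~\ref{q} for additive noise, by a hybrid argument}

\begin{theorem}[Theorem 2 of~\cite{BLMT22}, with a better bound]\label{thm:add}
Let $\mcA$ be an $n$-sample algorithm over a domain $\mcX$. Its behavior under oblivious additive noise agrees, up to $\eps$, with its behavior on a random subsample of $O(n^3\log|\mcX|/\eps^2)$ points subjected to adaptive additive noise.\footnote{Theorem~\ref{thm:add-formal} is the formal statement.}
\end{theorem}

The bound stated in~\cite{BLMT22} is $O(n^4\log|\mcX|/\eps^2)$. The proof there discretizes the adversary into a family of stochastic functions, applies McDiarmid's inequality to each, and twice compares subsampling with fresh sampling. We leave the adversary as it is and look at the {\sl slices} of $\mcA$, obtained by fixing all of its inputs but one. The clean sample estimates the mean of every slice well, and adding the same noise to the sample and to $\mcD$ preserves this.

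\subsubsection{Beyond additive noise}

The two lemmas can also be used together.

\begin{theorem}\label{thm:gen}
Fix a reasonable noise model. If an $n$-sample algorithm is run on a random subsample of $\mathrm{poly}(n,\log|\mcX|,1/\eps)$ points, then an adaptive adversary has advantage at most $\eps$ over an oblivious one.\footnote{Theorem~\ref{thm:gen-formal} is the formal statement.}
\end{theorem}

This is the analogue, in the framework of~\cite{BLMT22}, of the harder direction of the Blanc--Valiant theorem. Their bound is better than ours. We include the result because its proof takes only two more paragraphs.

\subsection{Other related work}

\paragraph{The general equivalence.}
Blanc and Valiant~\cite{BV24} consider adversaries that pay a cost for each point they move. They prove a two-sided equivalence with $O(n^4(\ln d)^2/\eps^4)$ samples, where $d\le|\mcX|$ bounds the number of places to which a point can be moved. They group samples, average the corruptions within each group, and then bound both a distance to a product distribution and a distance to a legal corruption. The latter step is the closest precedent for our Lemma~\ref{lem:key}. Averaging corruptions over all samples, without conditioning, already appears in~\cite{BLMT22}. Our observation is that averaging over the adversary's success event is enough to prove the SQ theorem.

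\paragraph{Conditioning arguments.}
Csisz\'ar~\cite{Csi84} bounded the probability that an empirical distribution lies in a convex set by conditioning on that event and examining the law of one sample point. Lemma~\ref{lem:key} applies his idea to clean and corrupted samples jointly. Its last step also follows from his entropy bound and Pinsker's inequality, though we prove it directly. Related arguments in adaptive data analysis bound selection bias~\cite{RZ16} and condition a sample on a transcript~\cite{JLN20}.

\paragraph{Hybrids and sparse approximation.}
The hybrid argument is standard; Feldman and Ghazi~\cite{FG17} use it to pass from queries on tuples to ordinary SQs. The covering in Section~\ref{sec:gen} is the sampling argument of Alth\"ofer~\cite{Alt94} and of Lipton and Young~\cite{LY94}.

\paragraph{Separations.}
Adaptivity can raise the sample complexity of Gaussian mean testing polynomially~\cite{CHLLN23}. Over infinite domains it can make a learnable class of distributions unlearnable~\cite{LBK25}. Some overhead, and some dependence on $\mcX$, are therefore unavoidable in Theorems~\ref{thm:add} and~\ref{thm:gen}.

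\subsection{Discussion and future work}

\paragraph{The role of convexity.}
Lemma~\ref{lem:key} says that adaptivity gives little help in reaching a fixed convex set of distributions. To handle an algorithm, it then suffices to cover all distributions by a moderate number of convex sets on which its behavior is nearly constant. For an SQ algorithm the transcripts supply such a cover, and for a general algorithm the slices do.

\paragraph{Future work.}
We do not revisit the other two results of~\cite{BLMT22}, a conditional theorem about subsampling and a lower bound of order $n\log|\mcX|/\log^2 n$ for subsampling under additive noise. A polynomial gap in $n$ remains between that lower bound and Theorem~\ref{thm:add}. It would also be interesting to recover the dependence on $d$ in~\cite{BV24} by a covering argument.

\section{Preliminaries}

Random variables are written in boldface. We keep the conventions of~\cite{BLMT22}: the domain $\mcX$ is finite and distributions have rational probabilities. Appendix~\ref{app} treats infinite domains. We assume $|\mcX|\ge2$.

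\paragraph{Distributions.}
The empirical distribution of a sample $S$ is denoted $\mcU(S)$. By rationality, every distribution has this form. For $\phi:\mcX\to\mathbb R$, we write $\phi(\mcD)=\Ex_{\bx\sim\mcD}[\phi(\bx)]$ and $\phi(S)=\phi(\mcU(S))$. A set of distributions is {\sl convex} if it contains all mixtures of its members with rational weights. The total variation distance is
\[
\TV(\mcP,\mcQ)=\max_{\phi:\mcX\to\{0,1\}}\big(\phi(\mcP)-\phi(\mcQ)\big).
\]
If $\phi$ takes values in an interval of length $L$, then $|\phi(\mcP)-\phi(\mcQ)|\le L\cdot\TV(\mcP,\mcQ)$.

Besides Jensen's inequality, our only tool is the estimate behind the Chernoff--Hoeffding bound.

\begin{fact}[Hoeffding's lemma~\cite{Hoe63}]\label{fact:hoeffding}
For every distribution $\mcD$, function $\phi:\mcX\to[0,1]$, integer $n\ge1$, and $\lambda\in\mathbb R$,
\[
\Ex_{\bS\sim\mcD^n}\big[e^{\lambda(\phi(\bS)-\phi(\mcD))}\big]\le e^{\lambda^2/(8n)}.
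\]
\end{fact}

\section{Adversarial noise models}\label{sec:models}

The definitions in this section are those of~\cite{BLMT22}. A noise model consists of a budget $\eta\ge0$ and a cost function $\rho$, which assigns a value in $[0,\infty]$ to each ordered pair of distributions. The {\sl corruptions} of $\mcP$ are the members of
\[
\mcC(\mcP)=\{\mcQ:\rho(\mcP,\mcQ)\le\eta\}.
\]

\begin{definition}[Oblivious and adaptive adversaries]
The oblivious adversary picks $\wh\mcD\in\mcC(\mcD)$, and the data are drawn independently from $\wh\mcD$. The adaptive adversary sees $\bS\sim\mcD^n$ and replaces it by a sample $\wh\bS$, of any size, with $\mcU(\wh\bS)\in\mcC(\mcU(\bS))$.
\end{definition}

\begin{definition}[Closed under mixtures]
The model is closed under mixtures if, for all distributions $\mcP_1,\mcP_2,\mcQ_1,\mcQ_2$ and rational $\theta\in(0,1)$,
\[
\rho\big(\theta\mcP_1+(1-\theta)\mcP_2,\ \theta\mcQ_1+(1-\theta)\mcQ_2\big)\le\max\{\rho(\mcP_1,\mcQ_1),\rho(\mcP_2,\mcQ_2)\}.
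\]
\end{definition}

By induction, if $\mcQ_j\in\mcC(\mcP_j)$ for finitely many $j$, then any mixture of the $\mcQ_j$ is a corruption of the same mixture of the $\mcP_j$.

\begin{definition}[$\ell$-local]
The model is $\ell$-local, for $\ell>0$, if for all $\mcP,\mcD$ and every $\mcQ\in\mcC(\mcP)$, some $\wh\mcD\in\mcC(\mcD)$ satisfies $\TV(\mcQ,\wh\mcD)\le\ell\cdot\TV(\mcP,\mcD)$.
\end{definition}

For example, in {\sl additive noise} with budget $\eta\in[0,1]$, the corruptions of $\mcP$ are the distributions $(1-\eta)\mcP+\eta\mcE$ with $\mcE$ arbitrary. This model is closed under mixtures and $1$-local.

\section{Proof of Theorem~\ref{thm:sq}: Conditioning on the adversary's success}\label{sec:sq}

\paragraph{SQ algorithms and their transcripts.}
A $k$-query SQ algorithm asks $k$ queries $\mcX\to[-1,1]$ in turn, choosing each in light of the earlier answers. Its {\sl transcript} is the vector of answers $v=(v_1,\dots,v_k)$. The transcript determines the queries, which we denote $\phi^v_1,\dots,\phi^v_k$. (For a randomized algorithm, fix its coins. The adversary may know them.)

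The {\sl $\tau$-rounding mechanism} holds a sample $\wh S$ and answers a query $\phi$ with an integer multiple of $\tau$ nearest to $\phi(\wh S)$. We want its answers to be those of a valid SQ oracle for some oblivious corruption.

\begin{definition}[Explainable transcript]
A transcript $v$ is {\sl explainable} if there is a $\wh\mcD\in\mcC(\mcD)$ such that $|\phi^v_i(\wh\mcD)-v_i|<\tau$ for all $i=1,\dots,k$.
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:sq}]\label{thm:sq-formal}
Suppose the noise model is closed under mixtures and $\ell$-local. Let $k\in\mathbb N$, $\tau>0$, $\delta\in(0,1)$, and
\[
n\ge\frac{8\ell^2}{\tau^2}\left(k\ln\Big(\frac2\tau+2\Big)+\ln\frac1\delta\right).
\]
For every distribution $\mcD$ and $k$-query SQ algorithm, the following holds with probability at least $1-\delta$ over $\bS\sim\mcD^n$. Whichever $\wh\bS$ the adaptive adversary chooses, the $\tau$-rounding mechanism on $\wh\bS$ produces an explainable transcript.
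\end{theorem}

This is what~\cite{BLMT22} call $(\tau,\delta)$-accuracy in the presence of adaptive noise, with their sample size $O(\ell^2(k\log(1/\tau)+\log(1/\delta))/\tau^2)$. We derive it from the next lemma, which is proved in Section~\ref{sec:key}.

\begin{lemma}[Convex targets]\label{lem:key}
Suppose the noise model is closed under mixtures and $\ell$-local. Let $t>0$, and let $K$ be a convex set of distributions such that $\TV(\mcQ,\wh\mcD)\ge t$ for all $\mcQ\in K$ and $\wh\mcD\in\mcC(\mcD)$. Then
\[
\Pr_{\bS\sim\mcD^n}\big[\,\mcU(\bS)\text{ has a corruption in }K\,\big]\le e^{-2nt^2/\ell^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq-formal}]
If the mechanism produces the transcript $v$ from $\wh S$, then $\mcU(\wh S)$ lies in the convex set
\[
K_v=\big\{\mcQ:\ |\phi^v_i(\mcQ)-v_i|\le\tau/2\text{ for all }i\big\}.
\]
Suppose $v$ is not explainable. Then each $\wh\mcD\in\mcC(\mcD)$ has $|\phi^v_i(\wh\mcD)-v_i|\ge\tau$ for some $i$, and so every $\mcQ\in K_v$ satisfies
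\[
\TV(\mcQ,\wh\mcD)\ge\tfrac12\,|\phi^v_i(\mcQ)-\phi^v_i(\wh\mcD)|\ge\tau/4.
\]
By Lemma~\ref{lem:key}, the adversary can force $v$ with probability at most $e^{-n\tau^2/(8\ell^2)}$. Each answer is a multiple of $\tau$ in $[-1-\tau/2,\,1+\tau/2]$, so there are at most $(2/\tau+2)^k$ transcripts. By a union bound and the choice of $n$, the adversary can force an unexplainable one with probability at most $\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

Let $W\subseteq\mcX^n$ be the event in the lemma, and assume that $p=\Pr[\bS\in W]$ is positive. For each $S\in W$, choose a corruption $\mcQ_S\in K$ of $\mcU(S)$. Form the two mixtures
\[
\mcP=\Ex\big[\mcU(\bS)\mid \bS\in W\big]
\qquad\text{and}\qquad
\mcQ=\Ex\big[\mcQ_{\bS}\mid \bS\in W\big].
\]
Convexity gives $\mcQ\in K$, and closure under mixtures gives $\mcQ\in\mcC(\mcP)$. By locality and the hypothesis on $K$, there is a $\wh\mcD\in\mcC(\mcD)$ with
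\[
t\le\TV(\mcQ,\wh\mcD)\le\ell\cdot\TV(\mcP,\mcD).
\]
Hence some fixed $\phi:\mcX\to\{0,1\}$ has $\phi(\mcP)-\phi(\mcD)\ge t/\ell$. By the definition of $\mcP$, this says that $\bZ=\phi(\bS)-\phi(\mcD)$ satisfies $\Ex[\bZ\mid\bS\in W]\ge t/\ell$. For $\lambda>0$, Jensen's inequality and Fact~\ref{fact:hoeffding} give
\[
p\,e^{\lambda t/\ell}\ \le\ p\,\Ex\big[e^{\lambda\bZ}\mid\bS\in W\big]\ \le\ \Ex\big[e^{\lambda\bZ}\big]\ \le\ e^{\lambda^2/(8n)}.
\]
Taking $\lambda=4nt/\ell$ yields $p\le e^{-2nt^2/\ell^2}$. \qed

\medskip
This completes the proof of the SQ theorem.

\section{Proof of Theorem~\ref{thm:add}: Slices control additive noise}\label{sec:add}

\subsection{Definitions and the formal statement}

We identify an $n$-sample algorithm with its acceptance probability $\mcA:\mcX^n\to[0,1]$. Algorithms with other outputs are covered by composing them with a test. Write
\[
\acc(\mcQ)=\Ex_{\bS\sim\mcQ^n}[\mcA(\bS)].
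\]
On input $\wh S$, the subsampled algorithm $\Asub$ runs $\mcA$ on $n$ independent draws from $\mcU(\wh S)$, and so accepts with probability $\acc(\mcU(\wh S))$. Since every distribution is the empirical distribution of some sample, the largest acceptance probabilities that the two adversaries can induce are
\[
\OMax(\mcA,\mcD,n)=\sup_{\mcQ\in\mcC(\mcD)}\acc(\mcQ),
\]
\[
\AMax(\Asub,\mcD,M)=\Ex_{\bS\sim\mcD^M}\Big[\sup_{\mcQ\in\mcC(\mcU(\bS))}\acc(\mcQ)\Big].
\]
Here the sets of corruptions are assumed nonempty. The Min versions use infima. Replacing $\mcA$ by $1-\mcA$ exchanges Max and Min, so we only prove statements about Max.

\begin{theorem}[Formal version of Theorem~\ref{thm:add}]\label{thm:add-formal}
Consider additive noise with any budget. Let $\mcA:\mcX^n\to[0,1]$, $\eps>0$, and $M>n^3\ln|\mcX|/\eps^2$. Then for every $\mcD$,
\[
\big|\AMax(\Asub,\mcD,M)-\OMax(\mcA,\mcD,n)\big|<\eps,
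\]
and the same holds for the Min versions.
\end{theorem}

This conclusion is the $(n,M,\eps)$-equivalence of~\cite{BLMT22}.

\subsection{Proof of Theorem~\ref{thm:add-formal}}

A {\sl slice} of $\mcA$ is a function $\mcX\to[0,1]$ obtained by fixing all inputs of $\mcA$ but one. Let $\mcF$ be the set of slices, and put
\[
\dA(\mcP,\mcQ)=\max_{\phi\in\mcF}|\phi(\mcP)-\phi(\mcQ)|.
\]
This is a seminorm of $\mcP-\mcQ$, and it is at most $\TV(\mcP,\mcQ)$.

\begin{lemma}[Slices]\label{lem:slices}
For all distributions $\mcP,\mcQ$ and integers $m\ge1$:
\begin{enumerate}
\item[\textup{(a)}] $|\acc(\mcP)-\acc(\mcQ)|\le n\cdot\dA(\mcP,\mcQ)$.
\item[\textup{(b)}] $\Ex_{\bS\sim\mcP^m}[\dA(\mcU(\bS),\mcP)]\le\sqrt{n\ln|\mcX|/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), switch the distributions of the $n$ inputs from $\mcQ$ to $\mcP$, one input at a time. Conditioning on the other inputs shows that each switch changes the acceptance probability by an average of terms $\phi(\mcP)-\phi(\mcQ)$ with $\phi\in\mcF$.

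For (b), call the expectation $a$, and note that $2|\mcF|\le2n|\mcX|^{n-1}\le|\mcX|^{2n}$. For $\lambda>0$, Jensen's inequality and Fact~\ref{fact:hoeffding} give
\[
e^{\lambda a}\le\sum_{\phi\in\mcF}\ \sum_{\sigma=\pm1}\Ex\big[e^{\sigma\lambda(\phi(\bS)-\phi(\mcP))}\big]\le|\mcX|^{2n}e^{\lambda^2/(8m)}.
\]
Take logarithms and set $\lambda=4\sqrt{mn\ln|\mcX|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add-formal}]
The noise $\mcE$ cancels in the difference between $(1-\eta)\mcU(S)+\eta\mcE$ and $(1-\eta)\mcD+\eta\mcE$. So by Lemma~\ref{lem:slices}(a), for every $S$ and every $\mcE$,
\[
\Big|\acc\big((1-\eta)\mcU(S)+\eta\mcE\big)-\acc\big((1-\eta)\mcD+\eta\mcE\big)\Big|\le n\cdot\dA(\mcU(S),\mcD).
\]
The right side does not depend on $\mcE$, so it also bounds the difference between the suprema of the two terms over $\mcE$.\footnote{Here $\mcE$ may range over distributions with real probabilities, even if $\eta$ is irrational. Part (a) does not use rationality. The suprema are unchanged because $\acc$ is continuous and, for rational $\mcP$, rational points are dense in the simplex of all $(1-\eta)\mcP+\eta\mcE$.} By Lemma~\ref{lem:slices}(b), its expectation over $\bS\sim\mcD^M$ is at most $\sqrt{n^3\ln|\mcX|/M}<\eps$.
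\end{proof}

\section{Proof of Theorem~\ref{thm:gen}: Combining the two lemmas}\label{sec:gen}

\begin{theorem}[Formal version of Theorem~\ref{thm:gen}]\label{thm:gen-formal}
There is an absolute constant $C$ for which the following holds. Suppose the noise model is closed under mixtures and $\ell$-local. Let $\mcA:\mcX^n\to[0,1]$, $\eps\in(0,1)$, and $M\ge C\ell^2n^5(\ln|\mcX|)^2/\eps^4$. Then for every $\mcD$,
\[
\AMax(\Asub,\mcD,M)\le\OMax(\mcA,\mcD,n)+\eps.
\]
\end{theorem}

\begin{proof}
Let $\mu=\OMax(\mcA,\mcD,n)$, $t=\eps/(4n)$, and $r=\lceil n\ln|\mcX|/t^2\rceil$. For $T\in\mcX^r$, define the convex set
\[
K_T=\{\mcQ:\dA(\mcU(T),\mcQ)\le t\}.
\]
By Lemma~\ref{lem:slices}(b), a sample of $r$ points from any $\mcQ$ is at expected distance at most $t$ from $\mcQ$. Hence the sets $K_T$ cover all distributions.

Call $T$ {\sl bad} if some member of $K_T$ has acceptance probability above $\mu+3\eps/4$. If $T$ is bad, Lemma~\ref{lem:slices}(a) shows that every $\mcQ\in K_T$ has $\acc(\mcQ)>\mu+3\eps/4-2nt=\mu+nt$. Applying it again gives $\TV(\mcQ,\wh\mcD)\ge\dA(\mcQ,\wh\mcD)>t$ for every $\wh\mcD\in\mcC(\mcD)$. By Lemma~\ref{lem:key} and a union bound over the bad $T$,
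\[
\Pr_{\bS\sim\mcD^M}\Big[\sup_{\mcQ\in\mcC(\mcU(\bS))}\acc(\mcQ)>\mu+\tfrac{3\eps}4\Big]\le|\mcX|^r\,e^{-2Mt^2/\ell^2}.
\]
This is at most $\eps/4$ once $M\ge\ell^2(r\ln|\mcX|+\ln(4/\eps))/(2t^2)$, which holds for large enough $C$. Since $\acc\le1$, the expected supremum is at most $\mu+\eps$.
\end{proof}

\appendix
\section{Technical remarks}\label{app}

Two extensions are noted in~\cite{BLMT22}, and our proofs cover both.

\paragraph{Variable budgets.}
A {\sl strong} adaptive adversary first chooses a legal corruption $\wh\bS$ of its $n$ clean points. It then hands over a sample $\wh\bS'$ subject to
\[
\Pr\big[\TV(\mcU(\wh\bS),\mcU(\wh\bS'))\ge s\big]\le e^{-\Omega(ns^2)}\qquad\text{for all }s\in(0,1).
\]
Except with probability $e^{-\Omega(n\tau^2)}$, this distance is below $\tau/8$, and then every query has values within $\tau/4$ of each other on the two samples. In the proof of Theorem~\ref{thm:sq-formal}, replace $\tau/2$ by $3\tau/4$ in the definition of $K_v$, and apply Lemma~\ref{lem:key} with $t=\tau/8$. The failure probability is then at most
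\[
(2/\tau+2)^k\,e^{-n\tau^2/(32\ell^2)}+e^{-\Omega(n\tau^2)}.
\]
In Theorem~\ref{thm:add-formal} there are $M$ clean points, so the expected distance between the two empirical distributions is $O(1/\sqrt M)$. By Lemma~\ref{lem:slices}(a), the acceptance probability changes by $O(n/\sqrt M)=O(\eps)$.

\paragraph{Infinite domains.}
For the SQ theorem over an infinite domain, \cite{BLMT22} assume closure under mixtures indexed by an arbitrary latent variable. Fix a measurable strategy for the adversary. In Section~\ref{sec:key}, let $\mcQ_S$ be the empirical distribution of its output on $S$, and let $W$ be the event that $\mcQ_{\bS}\in K_v$. Taking the latent variable to be $\bS$ conditioned on $W$ gives $\mcQ\in\mcC(\mcP)$. Also $\mcQ\in K_v$, since $K_v$ is defined by bounds on expectations of bounded functions. The rest of the proof is unchanged.

\end{document}
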